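# Identification of the Dose–Response Function from Diffuse Bunching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunching is often diffuse: people plan to locate at a threshold, and frictions scatter them around it. We show that if frictions are exogenous given the plan, this scatter can identify causal effects globally, without instruments and without observing who bunches. Suppose that bunching is interior, selection is smooth and monotone, and the outcome error is independent of selection, with an unknown distribution that depends on the dose only through a normal component. Under regularity conditions and a no-common-zeros condition, the data identify the bunching mass, the bunchers' friction distribution, and their dose–response function over the doses they reach. Frictions need not be additive. If they are, each type's mean potential outcome is identified at every dose it can receive, and with separable effects arbitrarily small frictions identify the whole function. A second result leaves confounding unrestricted apart from moment conditions. It requires individual responses to differ only in intercept and slope. It also requires additive frictions whose unknown characteristic function has unbounded support and is $O(e^{-c|t|^\gamma})$ for some $\gamma>1$. This result fails at $\gamma=1$, and both results fail without bunching.

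## 1 Introduction

This paper shows that the frictions which blur a bunching point can identify the dose–response function of an endogenous treatment. The researcher observes only the treatment and the outcome. She does not know who intended to bunch, how many did, or how the frictions are distributed.

Our starting point is Caetano, Caetano, Goff and Nielsen (2025), henceforth CCGN. They observe that the treatment is constant among bunchers while selection is not, and they use this to study the marginal effect at the bunching point. To reach other doses, they assume that the selection function is real analytic. They also require that bunchers be observed exactly, and they set frictions aside. Yet diffuse bunching is common at interior thresholds. As a running example, let the treatment be weekly hours of work and the outcome a health measure. Many workers plan on the overtime threshold of 40 hours, and chance events move their actual hours away from it.

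The key observation is that all bunchers share one plan, so among them the realized dose is randomly assigned. The sample therefore contains an experiment whose participants are unlabeled. We find them through a kink. The chance of receiving a given dose is constant across the types who bunch, and it starts to change at the two edges of that group. At each dose, the density of the selection component of the outcome thus has two kinks, and the bunchers lie between them. This density is hidden by outcome noise of unknown distribution, which we remove by comparing different doses.

Theorem 3.1 identifies the bunching mass, the bunchers' friction distribution, and the distribution of their potential outcomes at the doses they reach. It relies on four conditions. First, frictions are exogenous given the plan and depend smoothly and nontrivially on it. Second, selection is smooth, monotone and light-tailed, although it may interact with the dose. Third, the outcome error is independent of selection, and its distribution changes with the dose only through a normal component. Fourth, certain moment generating functions have no common complex zero, which we verify in two leading cases. If frictions are also additive, with a characteristic function that vanishes on no interval, Theorem 4.1 extends identification to those who do not bunch. Neither theorem assumes analyticity.

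Theorem 5.1 dispenses with independent errors, monotonicity and smooth selection. In exchange, individual dose–response functions may differ only in intercept and slope, and frictions must be additive and very smooth. Normal frictions qualify, but their distribution need not be known or parametric. We then identify the bunchers' average dose–response function, which need only be measurable. An example shows that the exponent in the smoothness condition cannot be lowered.

These results do not nest those of CCGN. They need exogenous frictions, and they restrict effect heterogeneity in ways that CCGN do not. They also concern identification: we give uniformly consistent confidence bands over a compact class, but no rate of convergence.

The use of bunching to address endogeneity begins with Caetano (2015); see also Caetano, Caetano and Nielsen (2024). Diamond and Persson (2016) and Lu, Wang and Xie (2024) recover effects near thresholds from counterfactual distributions. Optimization errors appear in Burtless and Hausman (1978). Since Saez (2010) and Chetty et al. (2011), they have usually been handled by fitting a counterfactual density across an excluded window. Bertanha, McCallum and Seegert (2023) show that this can miss the bunching mass, and they leave identification with frictions open. Cattaneo et al. (2018) propose a filtering method, Anagol et al. (2022) model frictions structurally, and Goff (2022) obtains bounds under bounded errors. We use the outcome to identify the bunching mass, with no counterfactual density.

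Several of our ideas have antecedents. Eckles et al. (2025) treat noise of known distribution as a source of randomization in discontinuity designs. Kinks against a smooth background underlie Card et al. (2015), where the running variable is observed. Our argument for removing the outcome error adapts the use of common zeros and Hadamard's theorem by Gassiat, Le Corff and Lehéricy (2022). Their model, like that of Schennach and Hu (2013), has independent noise in two observed coordinates. Here the noise in the treatment has a causal effect of unknown form, and it need not be additive. Ebbes et al. (2005), Lewbel, Schennach and Zhang (2024), and Tian and Zhi (2026) study identification without excluded instruments when the treatment effect is linear.

Section 2 presents the setting. Section 3 identifies effects among bunchers, and Section 4 identifies them away from the bunching point. Section 5 allows unrestricted confounding, Section 6 discusses estimation, and Section 7 concludes. Proofs are in Appendix A.

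## 2 Bunching with frictions

Observation $i$ has potential outcomes $Y_i(x)$. We observe the dose $X_i$ and the outcome $Y_i=Y_i(X_i)$. The dose may be measured on any known scale, such as logarithms, and the bunching point is normalized to zero. Let $R_i\sim\text{Unif}(0,1)$ be the rank of the latent selection variable, denoted $X_i^*$ by CCGN. The *plan* $D_i=Q(R_i)$ is the dose that would be taken without frictions. Neither $R_i$ nor $D_i$ is observed.

We write $f$ for the density of $X_i$, $\mathcal X=\{x:f(x)>0\}$, and $\varphi_W$ for the characteristic function of $W$. A variable $W$ is sub-Gaussian if $\mathbb E[e^{cW^2}]<\infty$ for some $c>0$. A quantity is *identified* if it agrees across all structures that satisfy the stated assumptions and generate the same distribution of $(X_i,Y_i)$.

**Assumption 1** (Plans and frictions).

(i) $Q$ is continuous on $(0,1)$ and equals zero on $[a,b]$, where $0<a<b<1$. On each of $(0,a]$ and $[b,1)$, it is continuously differentiable with a strictly positive derivative.

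(ii) Conditional on $R_i$ and the potential outcomes, $X_i$ has density $q(\cdot\mid D_i)$.

(iii) For almost every $x$, $q(x\mid d)$ is continuously differentiable in $d$, and $\partial_d q(x\mid 0)\neq0$ whenever $q(x\mid0)>0$.

Part (i) is the usual description of bunching at a kink. The types in $[a,b]$ plan on the threshold, and other plans increase with the type. Part (ii) says that workers with the same plan end up with different hours for reasons unrelated to their potential health. It requires frictions to change the dose actually received, so it does not describe reporting error. Part (iii) says that a small change of plan changes the chance of reaching $x$. The function $q$ is unknown, and the spread and shape of the frictions may vary with the plan.

### 2.1 Parameters of interest and the identification problem

Let $\mu(x,r)=\mathbb E[Y_i(x)\mid R_i=r]$. The bunching mass, the share of bunchers at dose $x$, and the bunchers' dose–response function are
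$$B=\mathbb P(D_i=0),\qquad \pi(x)=\mathbb P(D_i=0\mid X_i=x),\qquad \beta(x)=\mathbb E[Y_i(x)\mid D_i=0].$$
We also consider $\text{ATT}(x)=\mathbb E[Y_i(x)-Y_i(0)\mid X_i=x]$ and $\text{AME}(x)=\mathbb E[\partial_x\mu(x,R_i)\mid X_i=x]$, whenever they exist.

Without frictions, $X_i=D_i$. Replacing $Y_i(x)$ by $Y_i(x)+k(x)-k(D_i)$ then leaves the data unchanged for any function $k$. Since $k$ can be smooth and vanish near zero, continuity conditions at the bunching point cannot identify effects elsewhere.

With frictions, the distribution function of $R_i$ given $X_i=x$ is
$$G_x(r)=\frac1{f(x)}\int_0^r q(x\mid Q(t))\,dt,$$
and $\mathbb E[Y_i\mid X_i=x]=\int\mu(x,r)\,dG_x(r)$. The regression still mixes the effect of $x$ with changes in composition, and $G_x$ is unknown.

## 3 Identification among the bunchers

Define the error $\epsilon_i(x)=Y_i(x)-\mu(x,R_i)$. Let $H_x$ be the distribution of $\mu(x,R_i)$ given $X_i=x$, and let $M_x(z)=\int e^{zy}\,dH_x(y)$.

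**Assumption 2** (Selection and errors).

(i) For each $x$, $\mu(x,\cdot)$ is twice continuously differentiable. The derivative $\partial_r\mu(x,r)$ is nonzero and has the same sign for all $(x,r)$.

(ii) For each $x$, $\epsilon_i(x)$ is independent of $R_i$ and has characteristic function $\varphi(\omega)e^{-\sigma(x)^2\omega^2/2}$. Here $\varphi$ is a characteristic function that does not depend on $x$.

(iii) $H_x$ is sub-Gaussian for almost every $x\in\mathcal X$.

(iv) There is no $z\in\mathbb C$ such that $M_x(z)=0$ for almost every $x\in\mathcal X$.

Part (i) says that potential health varies smoothly with the type, including at the edges of the bunch. The direction of selection is unknown, and workers may select on their gains. Part (ii) extends to all doses the independence condition that CCGN impose at the bunching point. Both $\varphi$ and $\sigma(\cdot)$ are unknown, and $\varphi$ may have zeros. Part (iii) makes $M_x$ an entire function of order at most two. We discuss part (iv) in Section 3.2.

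### 3.1 The edges of the bunch

By a change of variables, $H_x$ has density $h_x$ given by
$$h_x(\mu(x,r))=\frac{q(x\mid Q(r))}{f(x)\,|\partial_r\mu(x,r)|}.\tag{1}$$
The denominator is smooth in $r$, while the numerator inherits the kinks of $Q$. Let $K_x$ be the set of points, interior to the convex hull of the support of $H_x$, at which the distribution function $H_x$ is not twice differentiable. This set depends only on $H_x$.

**Lemma 1.** *Under Assumptions 1 and 2(i), the following hold for almost every $x\in\mathcal X$.*

*(a) If $q(x\mid0)>0$, then $K_x=\{\mu(x,a),\mu(x,b)\}$. The right derivative of $h_x$ minus its left derivative has the sign of $-\partial_dq(x\mid0)$ at $\mu(x,a)$, and the opposite sign at $\mu(x,b)$.*

*(b) If $q(x\mid0)=0$, then $K_x$ is empty, and $H_x$ puts no mass between $\mu(x,a)$ and $\mu(x,b)$.*

### 3.2 Separating selection from the error

The observed distribution of $Y_i$ given $X_i=x$ is $H_x$ convolved with the error:
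$$\mathbb E[e^{\mathbf i\omega Y_i}\mid X_i=x]=\varphi(\omega)\,e^{-\sigma(x)^2\omega^2/2}\,M_x(\mathbf i\omega).\tag{2}$$
A factor shared by all the $H_x$ could be attributed to either term. Assumption 2(iv) excludes shared factors that have a complex zero. It does not exclude normal factors, but bunching does, because a distribution with a kink or a gap cannot have one.

**Lemma 2.** *Under Assumptions 1 and 2, $H_x$ and the distribution of $\epsilon_i(x)$ are identified for almost every $x\in\mathcal X$.*

Each $M_x$ has only countably many zeros, so a failure of Assumption 2(iv) requires one of them to stay fixed as $x$ varies. In two leading cases this cannot happen.

**Proposition 3.1.** *Under Assumptions 1, 2(i) and 2(iii), either of the following implies Assumption 2(iv).*

*(a) $\mu(x,r)=g(x)+s(r)$ with $s(R_i)$ sub-Gaussian, and no nonzero finite complex measure $m$ satisfies $\int q(x\mid d)\,m(\mathrm dd)=0$ for almost every $x$. The last condition holds if $q(x\mid d)=f_\eta(x-d)$ and $\varphi_\eta$ vanishes on no interval.*

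*(b) $X_i=D_i+\eta_i$ with $\eta_i$ independent of $R_i$, both $D_i$ and $\eta_i$ are bounded below, and $\mu$ extends continuously to $\mathbb R\times[0,1)$.*

### 3.3 The bunchers' dose–response function

Let $J_x$ be the interval between the two points of $K_x$, with $J_x$ empty if $K_x$ is empty. Combining the two lemmas gives our first main result.

**Theorem 3.1.** *Under Assumptions 1 and 2, the following quantities are identified, the first and last for almost every $x\in\mathcal X$:*
$$\pi(x)=H_x(J_x),\qquad B=\int\pi(x)f(x)\,dx,\qquad q(x\mid0)=\frac{\pi(x)f(x)}{B}.$$
*For almost every $x$ with $q(x\mid0)>0$, the distribution of $Y_i(x)$ among bunchers is identified, and*
$$\beta(x)=\frac1{\pi(x)}\int_{J_x}y\,dH_x(y).$$

In the example, we learn what the health of those who plan on 40 hours would be at 35 hours, at 50 hours, and across the range to which frictions carry them.

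*Remark.* The variable $Y_i$ need not be affected by the treatment. A predetermined characteristic that satisfies Assumption 2 also identifies $B$ and $q(\cdot\mid0)$. Turning $B$ into a taxable income elasticity still requires further restrictions (Blomquist et al., 2021).

## 4 Identification of causal effects away from the bunching point

If everyone faces the same frictions, then what we have learned from the bunchers applies to the rest of the population.

**Assumption 3** (Additive frictions). $q(x\mid d)=f_\eta(x-d)$, where $f_\eta$ is a continuously differentiable density whose characteristic function vanishes on no interval. The function $\mu$ is continuous.

The condition on the characteristic function holds whenever $\mathbb E[e^{c|\eta_i|}]<\infty$ for some $c>0$, and so for all bounded frictions. Let $\mathcal O=\{(x,r):f_\eta(x-Q(r))>0\}$ be the open set of dose–type pairs that can occur.

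**Theorem 4.1.** *Under Assumptions 1–3, the friction density $f_\eta$, the plan function $Q$, and the direction of selection are identified. So is $\mu$ on $\mathcal O$. For almost every $x$ and every $r$ with $(x,r)\in\mathcal O$,*
$$\mu(x,r)=\begin{cases}H_x^{-1}(G_x(r))&\text{if }\partial_r\mu>0,\\ H_x^{-1}(1-G_x(r))&\text{if }\partial_r\mu<0.\end{cases}\tag{3}$$

Equation (3) is the familiar quantile inversion for nonseparable models (Matzkin, 2003). Here both distributions in it are latent.

**Corollary 4.1.** *Under Assumptions 1–3:*

*(a) $\text{AME}(x)$ is identified for almost every $x\in\mathcal X$.*

*(b) If $f_\eta>0$ everywhere, then $\mu$ is identified everywhere. Hence $\text{ATT}(x)$ and $\mathbb E[Y_i(x)-Y_i(0)]$ are identified.*

*(c) If $\mu(x,r)=g(x)+s(r)$, then $g(x)-g(x')$ is identified for all $x,x'\in\mathcal X$, however narrow the support of $f_\eta$.*

Part (c) contrasts sharply with Section 2.1. Without frictions, the separable model says nothing about effects away from the bunching point. Arbitrarily small frictions identify them throughout the support, because neighboring types receive overlapping doses and the comparisons can be chained.

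## 5 Identification with unrestricted confounding

We now drop Assumptions 1–3 and allow the outcome error to depend on the plan in any way. Bunching may be interior or at the boundary of the support of the plans.

**Assumption 4.**

(i) $X_i=D_i+\eta_i$, where $D_i$ has mass $B>0$ at zero and a density elsewhere.

(ii) $Y_i(x)=g(x)+U_i+V_ix$, where $g$ is measurable and $\eta_i$ is independent of $(D_i,U_i,V_i)$. Moreover, $\mathbb E|U_i|<\infty$, $\mathbb E[V_i\mid D_i=0]=0$, and $\mathbb E[e^{c|V_i|^\kappa}]<\infty$ for some $c>0$ and $\kappa>1$.

(iii) $|\varphi_\eta(t)|\le Ce^{-c|t|^\gamma}$ for some $C,c>0$ and $\gamma>1$, and $\varphi_\eta(t)\ne0$ for arbitrarily large $t$.

The dependence of $U_i$ and $V_i$ on $D_i$ is unrestricted, so workers may select on both levels and gains. The zero mean of $V_i$ is a normalization, under which $g(x)-g(x')=\beta(x)-\beta(x')$. Part (iii) covers normal frictions, finite mixtures of normals, and the sum of a normal variable and any independent bounded shock. Since $|\varphi_X(t)|=|\varphi_\eta(t)||\varphi_D(t)|$ and $\varphi_D(t)\to B$, it is equivalent to the same condition on the observed distribution of $X_i$.

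**Theorem 5.1.** *Under Assumption 4, $g$ is identified almost everywhere, up to an additive constant. More generally, for any open interval $I$, the joint distribution of $(X_i,Y_i)$ on the event $X_i\in I$ identifies $g$ almost everywhere on $I$, up to a constant.*

The second statement allows the dose to be censored or top-coded. If $V_i=0$, the first statement identifies every treatment effect in the population.

The proof has two steps. Frictions force the difference between two candidates for $g$ to be a polynomial, and bunching forces that polynomial to be constant. The following example illustrates the second step.

**Example 5.1** (Linear response). Let $g(x)=\tau x$, $\eta_i\sim N(0,v)$ and $\mathbb E[D_i^2]<\infty$. Then
$$\mathbb E[X_ie^{\mathbf itX_i}]=\varphi_\eta(t)\{\mathbb E[D_ie^{\mathbf itD_i}]+\mathbf ivt\,\varphi_D(t)\},$$
$$\mathbb E[(Y_i-\tau X_i)e^{\mathbf itX_i}]=\varphi_\eta(t)\{\mathbb E[(U_i+V_iD_i)e^{\mathbf itD_i}]+\mathbf ivt\,\mathbb E[V_ie^{\mathbf itD_i}]\}.$$
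As $t\to\infty$, the first term in braces behaves like $\mathbf ivBt$ and the second is $o(t)$. Hence
$$\tau=\lim_{t\to\infty}\frac{\mathbb E[Y_ie^{\mathbf itX_i}]}{\mathbb E[X_ie^{\mathbf itX_i}]}.$$
A rapidly oscillating function of the treatment is a valid instrument in the limit, because it isolates the variation coming from bunchers.

Neither bunching nor the restriction $\gamma>1$ can be removed.

**Proposition 5.1.**

*(a) There are observationally equivalent structures with $g(x)=\tau x$, one for each $\tau\neq0$, that satisfy Assumptions 1–4 except that $D_i$ has no mass point.*

*(b) Theorem 5.1 is false if $\gamma=1$ is allowed, even when $V_i=0$ and the distributions of $\eta_i$ and $D_i$ are known.*

## 6 Estimation

A standard compactness argument turns Theorem 5.1 into a consistent procedure. Fix constants $L,c,B_0>0$ and $\gamma>1$. Let $\Theta$ contain the structures satisfying Assumption 4 for which:

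- $g(0)=0$ and $g$ is $L$-Lipschitz;
- $B\ge B_0$, and the density of $D_i$ away from zero is at most $L$;
- $|V_i|$, $\mathbb E[D_i^2+U_i^2]$, $\mathbb E[e^{c|\eta_i|}]$ and $\sup_te^{c|t|^\gamma}|\varphi_\eta(t)|$ are at most $L$.

Let $P_\theta$ be the distribution of $(X_i,Y_i)$ under $\theta$, and let $P_n$ be the empirical distribution of an i.i.d. sample. Let $\Delta$ be the $L^2$ distance between characteristic functions, weighted by the standard normal distribution on $\mathbb R^2$. Define
$$\mathcal C_n=\{g_\theta:\theta\in\Theta,\ \Delta(P_n,P_\theta)\le(\alpha n)^{-1/2}\}.$$

**Proposition 6.1.** *For every $n$ and every true structure in $\Theta$, the set $\mathcal C_n$ contains $g$ with probability at least $1-\alpha$. On each bounded interval, the sup-norm diameter of $\mathcal C_n$ is bounded by a nonrandom sequence that tends to zero.*

The same argument applies to any compact class of structures from Sections 3 and 4 on which $P_\theta$ and the identified parameter are continuous.

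## 7 Concluding remarks

Frictions are usually treated as an obstacle to bunching designs. When they are exogenous given the plan, they also supply variation in the dose among people with identical plans, and bunching makes it possible to isolate that variation. We have given two routes to the dose–response function. The first restricts selection and the outcome error, and it also identifies the bunching mass and the bunchers' friction distribution. The second restricts the frictions and the form of effect heterogeneity, and it leaves confounding free.

Both routes involve deconvolution or analytic continuation, so we expect estimation to be slow without further structure. Optimal rates and practical estimators remain open. So does the case in which the dose is subject to both real frictions and reporting error.

## Appendix A: Proofs

Tildes denote a second structure that satisfies the same assumptions and generates the same data. We use the following consequence of Hadamard's factorization theorem (Conway, 1978, Chapter XI). If two nonzero entire functions of order at most $p$ have the same zeros, counted with multiplicity, then their ratio is $e^{P}$ for a polynomial $P$ of degree at most $p$.

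### A.1 Proof of Lemma 1

Fix $x\in\mathcal X$ with $f(x)<\infty$ at which Assumption 1(iii) holds. The map $\mu(x,\cdot)$ is a $C^2$ diffeomorphism from $(0,1)$ onto an open interval. This interval carries all the mass of $H_x$, so it contains the interior of the convex hull of the support. On it, the density (1) is continuous. It is continuously differentiable except possibly at $\mu(x,a)$ and $\mu(x,b)$.

Differentiate (1) with respect to $y=\mu(x,r)$. The result is a continuous function plus
$$\frac{\partial_dq(x\mid Q(r))\,Q'(r)}{f(x)\,|\partial_r\mu|\,\partial_r\mu}.$$
This term vanishes for $r\in(a,b)$. Reversing the sign of $\partial_r\mu$ reverses both the sign of the term and the side of each edge on which it appears. In either case, the right derivative of $h_x$ minus its left derivative therefore equals
$$-\frac{\partial_dq(x\mid0)\,Q'(a^-)}{f(x)\,\partial_r\mu(x,a)^2}\ \text{ at }\mu(x,a),\qquad \frac{\partial_dq(x\mid0)\,Q'(b^+)}{f(x)\,\partial_r\mu(x,b)^2}\ \text{ at }\mu(x,b).$$

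If $q(x\mid0)>0$, both jumps are nonzero. Also $h_x>0$ near both points, so they are interior to the support. This proves (a).

If $q(x\mid0)=0$, then $d=0$ is an interior minimum of $q(x\mid\cdot)$. Hence $\partial_dq(x\mid0)=0$ and both jumps vanish. By (1), $h_x=0$ between the two points. This proves (b). ∎

### A.2 Proof of Lemma 2

By Assumption 1(ii), the distribution of $Y_i$ given $(X_i,R_i)=(x,r)$ is that of $Y_i(x)$ given $R_i=r$. Together with Assumption 2(ii), this gives (2).

Choose a null set $N$ outside which the two structures have the same conditional distribution of $Y_i$, and outside which Assumption 2(iii) and Lemma 1 apply to both. For $x\in\mathcal X\setminus N$, the functions $M_x$ and $\tilde M_x$ are entire of order at most two. Define the meromorphic function
$$\rho_x(z)=e^{(\tilde\sigma(x)^2-\sigma(x)^2)z^2/2}\,\frac{\tilde M_x(z)}{M_x(z)}.$$
By (2), $\rho_x(\mathbf i\omega)=\varphi(\omega)/\tilde\varphi(\omega)$ for $\omega$ near zero. The right-hand side does not depend on $x$. By the identity theorem, all the $\rho_x$ are one function $\rho$.

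Fix $z\in\mathbb C$. By Assumption 2(iv), $M_x(z)\ne0$ for some $x\in\mathcal X\setminus N$, so $z$ is not a pole of $\rho$. The same assumption for the second structure shows that $z$ is not a pole of $1/\rho$. Hence $M_x$ and $\tilde M_x$ have the same zeros, with multiplicity, for every $x\in\mathcal X\setminus N$. Hadamard's theorem gives
$$\tilde M_x(z)=e^{c_0+c_1z+c_2z^2}M_x(z),$$
where the coefficients may depend on $x$. They can be taken real, since both functions are positive on the real line.

We have $M_x(0)=\tilde M_x(0)=1$, so $c_0=0$. The errors have mean zero, so $M_x'(0)=\mathbb E[Y_i\mid X_i=x]=\tilde M_x'(0)$ and $c_1=0$. If $c_2>0$, then $\tilde H_x$ is the convolution of $H_x$ with $N(0,2c_2)$. It then has a density that is smooth and everywhere positive, which contradicts both cases of Lemma 1. Exchanging the two structures excludes $c_2<0$. Thus $H_x=\tilde H_x$.

Finally, $M_x(\mathbf i\omega)$ has only isolated zeros. By (2) and continuity, the characteristic functions of $\epsilon_i(x)$ and $\tilde\epsilon_i(x)$ coincide. ∎

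### A.3 Proof of Proposition 3.1

(a) Fix $z$, and define the finite complex measure $m_z(A)=\int_0^1\mathbf 1(Q(r)\in A)\,e^{zs(r)}\,dr$. It is nonzero, because $Q$ is one-to-one on $(b,1)$ and the integrand never vanishes. For almost every $x\in\mathcal X$,
$$f(x)M_x(z)=e^{zg(x)}\int q(x\mid d)\,m_z(\mathrm dd).$$
For $x\notin\mathcal X$, the integral is zero. If $M_x(z)=0$ for almost every $x\in\mathcal X$, the integral therefore vanishes almost everywhere, contrary to hypothesis.

In the additive case, $f_\eta*m=0$ implies that the Fourier transform of $m$ vanishes on a dense set. By continuity it vanishes everywhere, so $m=0$.

(b) Let $\eta_0$ be the lower endpoint of the support of $\eta_i$. Then $x_0=Q(0^+)+\eta_0$ is the lower endpoint for $X_i$. Given $X_i=x$, we have $Q(R_i)\le x-\eta_0$. Since $Q$ is strictly increasing near zero, this confines $R_i$ to an interval that shrinks to zero as $x\downarrow x_0$.

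Hence $M_x(z)\to e^{z\mu(x_0,0)}\ne0$ as $x\downarrow x_0$ in $\mathcal X$, outside a null set. Every right neighborhood of $x_0$ meets $\mathcal X$ in a set of positive measure, so Assumption 2(iv) holds. ∎

### A.4 Proof of Theorem 3.1

By Lemma 2, $H_x$ is identified, and hence so are $K_x$ and $J_x$. If $q(x\mid0)=0$, then $J_x$ is empty and $\pi(x)=0$. Otherwise, Lemma 1 and monotonicity show that $\mu(x,R_i)\in J_x$ exactly when $R_i\in[a,b]$, up to a null event. In both cases $\pi(x)=H_x(J_x)$. Bayes' rule gives $\pi(x)f(x)=Bq(x\mid0)$, and integrating over $x$ gives $B$.

Suppose $q(x\mid0)>0$. Since $q(x\mid Q(r))$ is constant on $[a,b]$, the rank $R_i$ is uniform on $[a,b]$ given $X_i=x$ and $D_i=0$. This is also its distribution given $D_i=0$ alone. Hence $H_x(\cdot\mid J_x)$ is the distribution of $\mu(x,R_i)$ among bunchers, and its mean is $\beta(x)$. Convolving it with the identified distribution of $\epsilon_i(x)$ gives the distribution of $Y_i(x)$ among bunchers. ∎

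### A.5 Proof of Theorem 4.1 and Corollary 4.1

Theorem 3.1 identifies $f_\eta=q(\cdot\mid0)$ almost everywhere, and hence everywhere by continuity. The identity $\varphi_X=\varphi_D\varphi_\eta$ determines $\varphi_D$ on a dense set, and so determines the distribution of $D_i$. Its quantile function is $Q$. It follows that $G_x$ and $\mathcal O$ are identified.

Take any $x$ with $f_\eta(x)>0$ at which Lemmas 1 and 2 apply. Then $\partial_dq(x\mid0)=-f_\eta'(x)$ is known and nonzero. By Lemma 1(a), the signs of the jumps in $h_x'$ reveal which point of $K_x$ is $\mu(x,a)$. This identifies the sign of $\partial_r\mu$.

If the sign is positive, then $H_x(\mu(x,r))=G_x(r)$. If it is negative, then $H_x(\mu(x,r))=1-G_x(r)$. For $(x,r)\in\mathcal O$, equation (1) shows that $H_x$ is strictly increasing near $\mu(x,r)$. This gives (3) for almost every $x$. Since $\mathcal O$ is open and $\mu$ is continuous, $\mu$ is identified on all of $\mathcal O$.

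For part (a) of the corollary, $\partial_x\mu$ is identified on the open set $\mathcal O$ wherever it exists. Moreover, $G_x$ is concentrated on $\{r:(x,r)\in\mathcal O\}$.

For part (b), $\mathcal O=\mathbb R\times(0,1)$. The two parameters are the integrals of $\mu(x,r)-\mu(0,r)$ against $dG_x(r)$ and $dr$, respectively.

For part (c), fix $r_0$ and choose $x$ with $(x,r_0)\in\mathcal O$. For $r$ near $r_0$, we have $g(x)+s(r)=\tilde g(x)+\tilde s(r)$. So $s-\tilde s$ is locally constant, and therefore constant on $(0,1)$. Every $x\in\mathcal X$ has some $r$ with $(x,r)\in\mathcal O$, so $g-\tilde g$ is constant on $\mathcal X$. ∎

### A.6 Proof of Theorem 5.1

Suppose the two structures generate the same joint distribution on $\{X_i\in I\}$, and let $\delta=g-\tilde g$. We drop the subscript $i$.

*Step 1: entire extensions.* By Assumption 4(iii), the function $f_\eta(z)=(2\pi)^{-1}\int e^{-\mathbf itz}\varphi_\eta(t)\,dt$ is entire. By Young's inequality,
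$$\sup_x|f_\eta(x+\mathbf iy)|\le C'\exp\big(C'|y|^{\gamma/(\gamma-1)}\big).$$
Similarly, $\mathbb E[e^{\lambda|V|}]\le C'\exp(C'\lambda^{\kappa/(\kappa-1)})$ for $\lambda\ge0$. It follows that, for each real $\omega$,
$$F_\omega(z)=\mathbb E\big[e^{\mathbf i\omega(U+Vz)}f_\eta(z-D)\big]$$
is entire of finite order. For an integrable function $W$ of $(D,U,V)$, the function $T_W(z)=\mathbb E[Wf_\eta(z-D)]$ is also entire.

We have $f=F_0=T_1$. The functions $f$ and $\tilde f$ agree on $I$, so they agree on $\mathbb C$. By independence of $\eta$, for almost every real $x$,
$$f(x)\,\mathbb E[e^{\mathbf i\omega Y}\mid X=x]=e^{\mathbf i\omega g(x)}F_\omega(x),\tag{4}$$
$$f(x)\,\mathbb E[Y\mid X=x]=g(x)f(x)+T_U(x)+xT_V(x).\tag{5}$$

*Step 2: $\delta$ is a polynomial.* As $\omega\to0$, both $F_\omega$ and $\tilde F_\omega$ converge pointwise to $f$. So there is $\omega_0>0$ such that neither is identically zero for $0<\omega\le\omega_0$. Put $\omega_k=2^{-k}\omega_0$ and $\rho_k=\tilde F_{\omega_k}/F_{\omega_k}$. By (4), there is a null set $N$ such that
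$$\rho_k(x)=e^{\mathbf i\omega_k\delta(x)}\qquad\text{for all }k\text{ and all }x\in I\setminus N.$$

The identity theorem gives $\rho_0=\rho_k^{2^k}$ as meromorphic functions. The order of any zero or pole of $\rho_0$ is thus divisible by every power of two, so $\rho_0$ has no zeros or poles. By Hadamard's theorem, $\rho_0=e^{\mathbf i\omega_0p}$ for a polynomial $p$.

The function $\rho_ke^{-\mathbf i\omega_kp}$ has $2^k$-th power equal to one, so it is constant. For $x,x'\in I\setminus N$, it follows that
$$\omega_k\{(\delta-p)(x)-(\delta-p)(x')\}\in2\pi\mathbb Z\qquad\text{for all }k.$$
Letting $k\to\infty$ shows that $\delta-p$ is constant on $I\setminus N$. We absorb this constant into $p$.

*Step 3: the role of the mass point.* For $y>0$, write $\|F\|_y^2=\int|F(x+\mathbf iy)|^2dx$, and let $\psi_W(t)=\mathbb E[We^{\mathbf itD}]$. By Plancherel's theorem,
$$\|T_W\|_y^2=\frac1{2\pi}\int e^{2ty}|\varphi_\eta(t)|^2|\psi_W(t)|^2dt.$$
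The function $\psi_W$ is bounded. By Assumption 4(i) and the Riemann–Lebesgue lemma, it converges to $B\,\mathbb E[W\mid D=0]$ as $t\to\infty$.

For any $t_0$, the weight $e^{2ty}|\varphi_\eta(t)|^2$ puts mass at most $e^{2t_0y}\int|\varphi_\eta|^2$ on $t\le t_0$. It puts mass at least $e^{2(t_0+1)y}\int_{t_0+1}^\infty|\varphi_\eta|^2$ on $t\ge t_0+1$, and this integral is positive by Assumption 4(iii). The normalized weight therefore escapes to $+\infty$ as $y\to\infty$. Comparing with $W=1$ gives
$$\lim_{y\to\infty}\frac{\|T_W\|_y}{\|f\|_y}=\big|\mathbb E[W\mid D=0]\big|.\tag{6}$$
The same holds in the second structure, with the same denominator.

*Step 4: the polynomial is constant.* By (5), Step 2 and the identity theorem,
$$\frac{p(z)}z\,f(z)=\frac{\tilde T_U(z)-T_U(z)}z+\tilde T_V(z)-T_V(z),\qquad z\ne0.$$
On the line $\operatorname{Im}z=y$ we have $|z|\ge y$. By (6), the first term on the right has norm $O(\|f\|_y/y)$. The remaining terms have norm $o(\|f\|_y)$, because $\mathbb E[V\mid D=0]=0$ in both structures.

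If $p$ had degree at least one, $|p(z)/z|$ would be bounded below on these lines by a positive constant for all large $y$. The left-hand side would then have norm at least a fixed multiple of $\|f\|_y>0$, which is a contradiction. Hence $\delta$ is almost everywhere constant on $I$. ∎

### A.7 Proof of Proposition 5.1

(a) Given $\tau\ne0$, let $v=1/(1+2\tau^2)$, $\eta\sim N(0,v)$ and $V=0$. Let $(D,U)$ be centered normal and independent of $\eta$, with
$$\operatorname{Var}(D)=2-v,\qquad\operatorname{Cov}(D,U)=-2\tau,\qquad\operatorname{Var}(U)=1+2\tau^2.$$
This covariance matrix has determinant one. For every $\tau$, the variables $X=D+\eta$ and $Y=\tau X+U$ are independent centered normals with variances 2 and 1.

The error $U$ is a nonzero multiple of $D$ plus an independent normal variable. Each $H_x$ is normal, so $M_x$ has no zeros. All assumptions other than the presence of bunching therefore hold.

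(b) Let $k(x)=\frac12\operatorname{sech}(\pi x/2)$. This density has characteristic function $\operatorname{sech}t\le2e^{-|t|}$. Let $\nu$ be the standard normal density.

In the first structure, $g=0$, $V=0$, and $\eta$, $U$ and $D$ are independent. Both $\eta$ and $U$ have density $k$. The plan $D$ is zero with probability $1/2$ and standard normal otherwise. Then $(X,Y)$ has density $f(x)k(y)$, where $f=(k+\nu*k)/2$.

For small $\lambda>0$, define
$$\delta(z)=\lambda e^{-z^2}\cosh(\pi z/2),\qquad S(z,u)=f(z)\{k(u+\delta(z))-k(u)\}.$$
On the strip $|\operatorname{Im}z|\le2$, we have $\delta=O(\lambda)$. The function $f(z)\cosh(\pi z/2)$ is analytic there and is $O(e^{\pi|\operatorname{Re}z|/2})$. Also,
$$\frac{k(u+\zeta)}{k(u)}=\frac1{\cosh(\pi\zeta/2)+\tanh(\pi u/2)\sinh(\pi\zeta/2)}.$$
So $\{k(u+\zeta)-k(u)\}/(\zeta k(u))$ is analytic and bounded on $|\zeta|\le1/4$, uniformly in real $u$. Consequently, $S(\cdot,u)$ is analytic on the strip and satisfies
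$$|S(z,u)|\le C\lambda\,\nu(\operatorname{Re}z)\,k(u).$$

Define the real function $m(x,u)=\{S(x+\mathbf i,u)+S(x-\mathbf i,u)\}/2$. Shifting the contour shows that its Fourier transform in $x$ is $\cosh t$ times that of $S$. Hence $m(\cdot,u)*k=S(\cdot,u)$. Moreover, $\int m(x,u)\,du=0$ for almost every $x$, because $\int k(u+\zeta)\,du=1$ for $|\zeta|\le1/4$.

In the second structure, let $\tilde g=\delta$ and $\tilde V=0$, with the same frictions. With probability $1/2$, $\tilde D=0$ and $\tilde U$ has density $k$. Off that event, $(\tilde D,\tilde U)$ has density $\frac12\nu(d)k(u)+m(d,u)$, which is nonnegative for small $\lambda$. The distribution of plans is unchanged, and $\mathbb E|\tilde U|<\infty$.

The pair $(\tilde X,\tilde U)$ has density $f(x)k(u)+S(x,u)=f(x)k(u+\delta(x))$. So $(\tilde X,\tilde Y)$ has density $f(x)k(y)$, although $\tilde g-g=\delta$ is not constant. ∎

### A.8 Proof of Proposition 6.1

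At the true structure, $\mathbb E[\Delta(P_n,P_\theta)^2]\le1/n$. Markov's inequality gives the coverage statement.

Give $\Theta$ the topology of locally uniform convergence of $g$ and weak convergence of the latent distributions. By the Arzelà–Ascoli and Prokhorov theorems, every sequence has a convergent subsequence. The limit satisfies all the defining bounds, and its plan distribution is an atom at zero plus a density bounded by $L$.

The normalization of $V$ also passes to the limit. Indeed, $\mathbb E[V\mathbf 1(D=0)]$ is within $2L^2h$ of $\mathbb E[V\max\{1-|D|/h,0\}]$ for every $h>0$, and the latter is continuous in the structure. The exponential moment makes $\varphi_\eta$ real analytic, so it cannot vanish on a half-line. Thus $\Theta$ is compact. The map $\theta\mapsto P_\theta$ is weakly continuous by the extended continuous mapping theorem.

For a bounded interval $A$, define
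$$w(h)=\sup\Big\{\sup_{x\in A}|g_\theta(x)-g_{\theta'}(x)|:\theta,\theta'\in\Theta,\ \Delta(P_\theta,P_{\theta'})\le h\Big\}.$$
If $w(h)$ did not tend to zero as $h\downarrow0$, compactness would give two structures in $\Theta$ with the same distribution of $(X,Y)$ and different functions $g$. Both functions are continuous and vanish at zero, so this contradicts Theorem 5.1. By the triangle inequality, the diameter of $\mathcal C_n$ on $A$ is at most $w(2(\alpha n)^{-1/2})$. ∎
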